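# A Short Proof of the False-Alarm Exponent in Distributed Bayesian Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kar, Alsaadi and Cui studied a gossip-based Bayesian change detector for sensor networks. Their main theorem gives the exponential rate at which the probability of false alarm decays as the conditional averaged detection delay grows, and its proof uses nonlinear renewal theory. We prove the theorem by a chain of three inequalities valid at every threshold. The two performance measures are determined by an exponential moment and the mean of the same stopped random walk, so Jensen's inequality compares them directly. The only other tool is Wald's identity. We also find the exact rates in their second-layer analysis, which concerns the number of communication rounds, and correct a constant there.

**Index Terms.** Quickest change detection, distributed detection, Shiryaev rule, Wald's identity, random gossip, large deviation.

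## I. Introduction

A quickest change detector must react soon after its data change distribution, and rarely before. In a sensor network, it may be centralized and see every observation, or isolated and see those of one sensor. In [1], Li, Kar, Alsaadi and Cui proposed a distributed scheme between these extremes: each sensor applies Shiryaev's rule [2] to the observations that reach it by random gossip.

The main result of [1], Theorem 3, relates the probability of false alarm (PFA) to the conditional averaged detection delay (CADD). It states that $\log\mathrm{PFA}/\mathrm{CADD}_1\to-\mu$, where $\mu$ is the Kullback-Leibler information received per time slot plus the tail exponent of the prior. This is called the first layer of the analysis. A second layer describes how $\mu$ approaches its centralized value as communication increases.

In [1], the two performance measures are expanded separately in the threshold. This takes two nonlinear renewal theorems from [3], a lemma from [4], and a maximal inequality from [5]. These tools require non-arithmetic log-likelihood increments of finite variance, which the theorem does not assume.

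The simplest earlier route known to us is the first-order theory of [4], also presented in [6] and [7]. For i.i.d. data it needs only finite Kullback-Leibler information. Its lower bound on the delay fixes a deterministic horizon, changes measure on an event where the likelihood ratio stays small, controls the complement by a maximal form of the law of large numbers, and applies Markov's inequality. The upper bound is obtained from last-exit times in [6] and from a decomposition into independent blocks in [7].

In this paper we start instead from two exact identities,

$$\mathrm{PFA}=\mathbb E_1e^{-W_\tau},\qquad \mu\,(\mathrm{CADD}_1+1)=\mathbb E_1W_\tau ,$$

where $W$ is a random walk and $\tau$ is the alarm time. One application of Jensen's inequality then replaces the whole lower-bound argument. The complete proof uses no law of large numbers, maximal inequality or renewal theorem, and it gives explicit bounds at every threshold.

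The individual devices are classical. Combining a change of measure with Jensen's inequality is Wald's method for bounding the expected sample size of a test [8]. The bound $\mathrm{PFA}\le1/(1+A)$ at threshold $A$ and the comparison of the Shiryaev statistic with a random walk both appear in [4]. Truncating the increments is the textbook proof of the elementary renewal theorem [9], and the use of Wald's identity for delays is described in [6]. The closest recent result we know is the non-asymptotic information bound of Lo and Bloch [10, Lemma VI.1], which concerns the prior-averaged delay in a covert sensing model. Our contribution is to absorb the geometric prior into Wald's argument, so that it yields the theorem of [1] directly.

Section II fixes the model. Section III contains the whole first-layer argument, in a form common to all three schemes. Section IV applies it to gossip and treats the second layer. Section V gives an exactly solvable example, and Section VI concludes.

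## II. System Setup

Let $\mathcal V=\{1,\dots,N\}$ be the set of sensors. The change time $\lambda$ has prior $\pi_k=\rho(1-\rho)^{k-1}$, $k\ge1$, with $0<\rho<1$. Under $\mathbb P_k$, the law given $\lambda=k$, the observations $X_n^j$ are independent, with density $f_0^j$ for $n<k$ and $f_1^j$ for $n\ge k$. We write $\mathbb P_\infty$ for the law with no change and $\mathbb P^\pi$ for the joint law of $\lambda$ and the data. Put

$$D_j=D(f_1^j,f_0^j)=\int f_1^j\log\frac{f_1^j}{f_0^j},\qquad \mathcal D=\sum_{j\in\mathcal V}D_j .$$

As in [1], both $D(f_1^j,f_0^j)$ and $D(f_0^j,f_1^j)$ are positive and finite. Hence the two laws at each sensor are equivalent, and $\log(f_1^j/f_0^j)$ is integrable under $f_1^j$.

### A. Available Observations

In slot $n$, a detector learns a set $O_n\subseteq\mathcal V$ and the observations $(X_n^j)_{j\in O_n}$. We assume:

**(A)** The sequence $(O_n)$ is i.i.d. and independent of $\lambda$ and the observations.

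The centralized scheme has $O_n=\mathcal V$, and the isolated scheme at sensor $i$ has $O_n=\{i\}$.

Let $\mathcal F_n$ be generated by what the detector has learned up to time $n$, and set

$$R_n=\prod_{j\in O_n}\frac{f_1^j(X_n^j)}{f_0^j(X_n^j)} .$$

The change does not affect the law of $O_n$, so $R_n$ is the likelihood ratio of the data of slot $n$. Thus, for $B\in\mathcal F_n$,

$$\mathbb P_k(B)=\begin{cases}\mathbb E_\infty[R_k\cdots R_n;\,B],&k\le n,\\ \mathbb P_\infty(B),&k>n,\end{cases}\tag{1}$$

where $\mathbb E[Z;B]$ means $\mathbb E[Z\mathbf 1_B]$.

### B. Detection Rule

The statistic is defined by $\Lambda_0=0$ and $\Lambda_n=(\Lambda_{n-1}+\rho)R_n/(1-\rho)$. By induction,

$$\Lambda_n=(1-\rho)^{-n}\sum_{k=1}^n\pi_kR_k\cdots R_n .\tag{2}$$

For a threshold $A>0$, the alarm time and its performance measures are

$$\tau=\inf\{n\ge1:\Lambda_n\ge A\},\qquad \mathrm{PFA}(\tau)=\mathbb P^\pi(\tau<\lambda),\qquad \mathrm{CADD}_1(\tau)=\mathbb E_1\tau-1 .$$

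## III. Large Deviation Analysis for a General Detector

Define

$$Y_n=\log\frac{R_n}{1-\rho},\qquad W_n=Y_1+\dots+Y_n,\qquad W_0=0 .$$

Under $\mathbb P_1$ the $Y_n$ are i.i.d. and integrable. Conditioning on $O_1$ gives their mean,

$$\mu=\mathbb E\sum_{j\in O_1}D_j+|\log(1-\rho)|>0 .\tag{3}$$

The truncated mean $\mu_c=\mathbb E_1\min(Y_1,c)$ increases to $\mu$ as $c\to\infty$.

We use Wald's identity in the following form. If $h(Y_1)$ is $\mathbb P_1$-integrable and $\sigma$ is a stopping time with $\mathbb E_1\sigma<\infty$, then

$$\mathbb E_1\sum_{n=1}^{\sigma}h(Y_n)=\mathbb E_1h(Y_1)\cdot\mathbb E_1\sigma .\tag{4}$$

Indeed, $\{\sigma\ge n\}\in\mathcal F_{n-1}$ is independent of $Y_n$, so $\mathbb E_1[h(Y_n);\sigma\ge n]=\mathbb E_1h(Y_1)\,\mathbb P_1(\sigma\ge n)$. Summing over $n$ gives (4), and the same computation for $|h|$ justifies the interchange.

**Theorem 1.** *Assume (A). For every $A>0$ and every $c>0$ with $\mu_c>0$,*

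$$\log(1+A)\;\le\;-\log\mathrm{PFA}(\tau)\;\le\;\mu\,\mathbb E_1\tau\;\le\;\frac{\mu}{\mu_c}\Big(\log\frac{1+A}{\rho}+c\Big).\tag{5}$$

*Consequently, $\mathrm{CADD}_1(\tau)\to\infty$ if and only if $A\to\infty$, and*

$$\lim_{\mathrm{CADD}_1(\tau)\to\infty}\frac{\log\mathrm{PFA}(\tau)}{\mathrm{CADD}_1(\tau)}=-\mu .\tag{6}$$

*Proof.* **Right inequality.** Let $a=\log((1+A)/\rho)>0$. The term $k=1$ of (2) gives $\Lambda_n\ge\rho e^{W_n}$ for $n\ge1$, so $W_n<a$ for $0\le n<\tau$. For $m\ge1$ and $\sigma=\min(\tau,m)$, it follows that

$$\sum_{n=1}^{\sigma}\min(Y_n,c)\le W_{\sigma-1}+c\le a+c .$$

By (4), $\mu_c\mathbb E_1\sigma\le a+c$. Letting $m\to\infty$ proves the inequality. In particular, $\mathbb E_1\tau<\infty$.

**Middle inequality.** By (1) and $\mathbb P^\pi(\lambda>n)=(1-\rho)^n$,

$$\mathbb P^\pi(\tau=n,\ \lambda>n)=(1-\rho)^n\,\mathbb P_\infty(\tau=n)=\mathbb E_1[e^{-W_n};\,\tau=n].\tag{7}$$

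Sum over $n$, and then apply Jensen's inequality and (4):

$$\mathrm{PFA}(\tau)=\mathbb E_1e^{-W_\tau}\ge e^{-\mathbb E_1W_\tau}=e^{-\mu\mathbb E_1\tau}.$$

**Left inequality.** By (1), (2) and (7),

$$\mathbb P^\pi(\tau=n,\ \lambda\le n)=(1-\rho)^n\,\mathbb E_\infty[\Lambda_n;\,\tau=n]\ge A\,\mathbb P^\pi(\tau=n,\ \lambda>n).$$

Summing over $n$ gives $1-\mathrm{PFA}(\tau)\ge A\,\mathrm{PFA}(\tau)$, as required.

**The limit.** By (5), $\mathbb E_1\tau\to\infty$ exactly when $A\to\infty$, and

$$\mu_c\,\frac{\log(1+A)}{\log(1+A)+|\log\rho|+c}\le\frac{-\log\mathrm{PFA}(\tau)}{\mathbb E_1\tau}\le\mu .$$

Let $A\to\infty$ and then $c\to\infty$. Since $\mathrm{CADD}_1(\tau)=\mathbb E_1\tau-1$, this proves (6). ∎

The proof of the middle inequality applies to every stopping time with finite $\mathbb P_1$-mean. Hence no rule based on the same data has a larger decay rate.

Taking $O_n$ constant recovers Theorem 1 and Corollary 2 of [1].

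**Corollary 2.** *The decay rate in (6) is $\mathcal D+|\log(1-\rho)|$ for the centralized scheme, and $D_i+|\log(1-\rho)|$ for the isolated scheme at sensor $i$.*

## IV. Distributed Change Detection and Large Deviation Analysis

We now recall the protocol of [1] and treat its two layers in turn.

### A. Distributed Algorithm

Each slot contains $M$ rounds of communication. Round $m$ is described by a symmetric permutation matrix $\mathbf A(m)$, which pairs some neighboring sensors and leaves the others fixed. These matrices are i.i.d. and independent of $M$. Their mean $\bar{\mathbf A}$ is irreducible and aperiodic. All communication variables are drawn afresh in each slot, independently of $\lambda$ and the observations.

A sensor starts the slot holding its own observation. In each round, paired sensors swap the observations they currently hold and keep copies. Let $O_n^i$ be the set of sensors whose observations visit $i$ during slot $n$, including $i$ itself. The alarm time $\tau_D^i$ is the rule of Section II with $O_n=O_n^i$.

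With $\gamma=\mathbb EM$, the distributed Kullback-Leibler information number is

$$\mathcal D_\gamma^i=\sum_{S\subseteq\mathcal V}\bar q_\gamma^i(S)\sum_{j\in S}D_j,\qquad \bar q_\gamma^i(S)=\mathbb P(O_1^i=S).\tag{8}$$

In [1], $M$ is introduced as a Poisson variable, while $\bar q_\gamma^i$ is computed as if there were exactly $\gamma$ rounds. We allow any law for $M$, which covers both models. In either model, $\bar q_\gamma^i$ must be the law of the set actually received, as the drift formula [1, Eq. (30)] requires. Section V shows that the two models give different numbers.

### B. First-layer Large Deviation Analysis

The main theorem of [1] now follows.

**Theorem 3** ([1, Theorem 3]). *For every sensor $i$,*

$$\lim_{\mathrm{CADD}_1(\tau_D^i)\to\infty}\frac{\log\mathrm{PFA}(\tau_D^i)}{\mathrm{CADD}_1(\tau_D^i)}=-\big(\mathcal D_\gamma^i+|\log(1-\rho)|\big).$$

Since $\{i\}\subseteq O_n^i\subseteq\mathcal V$, this rate lies between the two rates of Corollary 2.

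*Proof.* The set $O_n^i$ is a fixed function of the communication variables of slot $n$, so (A) holds. By (3) and (8), $\mu=\mathcal D_\gamma^i+|\log(1-\rho)|$. Apply Theorem 1. ∎

### C. Second-layer Large Deviation Analysis

This subsection is not needed for Theorem 3. It sharpens Theorems 4 and 5 of [1] using a standard spectral estimate for killed Markov chains. See [11] for another use of such estimates in gossip.

Let $N\ge2$ and fix $i$. Because the $\mathbf A(m)$ are i.i.d., the position of each observation is a Markov chain with transition matrix $\bar{\mathbf A}$. For $j\ne i$, let $T_j$ be the time at which the observation from $j$ first reaches $i$, with the rounds continued indefinitely. Let $Q$ be $\bar{\mathbf A}$ with row and column $i$ deleted, and let $r$ be its spectral radius. Then

$$\mathbb P(T_j>m)=(Q^m\mathbf 1)_j,\qquad p_j:=\mathbb P(j\notin O_1^i)=\mathbb P(T_j>M).$$

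The bounds of [1] involve an integer $L\ge1$ and constants $\alpha,\beta$ satisfying

$$0<\beta\le\mathbb P(T_j>L)\le\alpha<1\qquad\text{for all }j\ne i.\tag{9}$$

Such constants exist for $L\ge N-1$. Irreducibility gives $\alpha<1$. One can take $\beta>0$ because no row of $Q$ vanishes: otherwise $\bar{\mathbf A}_{ji}=\bar{\mathbf A}_{ij}=1$ for some $j\ne i$, contradicting aperiodicity.

**Theorem 4.** *Under (9), $\beta\le r^L\le\alpha$, and*

$$\mathbb E r^M\le\mathbb P(O_1^i\ne\mathcal V)\le\sum_{j\ne i}p_j\le(N-1)\,\mathbb E r^M.\tag{10}$$

*In particular, with exactly $\gamma$ rounds,*

$$\frac{\log\beta}{L}\le\lim_{\gamma\to\infty}\frac1\gamma\log\mathbb P(O_1^i\ne\mathcal V)=\log r\le\frac{\log\alpha}{L}.\tag{11}$$

*With a Poisson number of rounds of mean $\gamma$, the limit is $-(1-r)$.*

The outer bounds in (11) are those of [1, Theorem 4]. The theorem adds that the limit exists and identifies it.

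*Proof.* Since $Q$ is nonnegative, the Perron-Frobenius theorem [12] gives a probability vector $v$ with $Qv=rv$. Since $Q$ is also symmetric, its Euclidean operator norm is $r$, and

$$\sum_{j\ne i}v_j\,\mathbb P(T_j>m)=v^{\mathsf T}Q^m\mathbf 1=r^m,\qquad \sum_{j\ne i}\mathbb P(T_j>m)=\mathbf 1^{\mathsf T}Q^m\mathbf 1\le(N-1)r^m.\tag{12}$$

The first relation at $m=L$ gives $\beta\le r^L\le\alpha$. Averaging (12) over the law of $M$ gives $\max_jp_j\ge\mathbb Er^M$ and $\sum_jp_j\le(N-1)\mathbb Er^M$. Also,

$$\max_jp_j\le\mathbb P(O_1^i\ne\mathcal V)\le\sum_jp_j ,$$

which proves (10). Finally, $\mathbb Er^M$ equals $r^\gamma$ for exactly $\gamma$ rounds and $e^{-(1-r)\gamma}$ in the Poisson case. ∎

Next, let $D_{\min}$ and $D_{\max}$ be the smallest and largest of the $D_j$ with $j\ne i$.

**Theorem 5.** *For any law of $M$,*

$$D_{\min}\,\mathbb Er^M\le\mathcal D-\mathcal D_\gamma^i\le(N-1)D_{\max}\,\mathbb Er^M.\tag{13}$$

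*In particular, with exactly $\gamma$ rounds,*

$$\mathcal D-(N-1)D_{\max}\,\alpha^{\gamma/L}\le\mathcal D_\gamma^i\le\mathcal D-D_{\min}\,\beta^{\gamma/L}.\tag{14}$$

*If $\alpha>r^L$, the factor $N-1$ in (14) can be omitted for all large $\gamma$.*

In both models, therefore, the distributed rate approaches the centralized rate exponentially fast. Theorem 5 of [1] states (14) for large $\gamma$ without the factor $N-1$. Section V shows that this can fail in the remaining case $\alpha=r^L$.

*Proof.* By (8), $\mathcal D-\mathcal D_\gamma^i=\sum_{j\ne i}D_jp_j$, so (10) gives (13). Then $\beta\le r^L\le\alpha$ gives (14). If $\alpha>r^L$, then $(N-1)r^\gamma\le\alpha^{\gamma/L}$ for all large $\gamma$. ∎

## V. An Exactly Solvable Example

Take three sensors on a triangle, with $D_j=d$ for every $j$. In each round, activate one edge chosen uniformly at random. Every entry of $\bar{\mathbf A}$ is $1/3$, so $r=2/3$ and $\mathbb P(T_j>m)=(2/3)^m$. Therefore

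$$\mathcal D-\mathcal D_\gamma^i=\begin{cases}2d\,(2/3)^\gamma,&\text{exactly }\gamma\text{ rounds},\\ 2d\,e^{-\gamma/3},&\text{a Poisson number of rounds}.\end{cases}$$

The two models thus have different information numbers and different second-layer rates.

In [1, Section V], the constants are chosen as $\alpha=\max_j\mathbb P(T_j>L)$ and $\beta=\min_j\mathbb P(T_j>L)$. Here both equal $(2/3)^L$. Without the factor $N-1$, the lower bound in (14) would read $2d(2/3)^\gamma\le d(2/3)^\gamma$, which is false for every $\gamma$. With the factor, it is an equality.

## VI. Conclusion

Under a geometric prior, the false-alarm probability and the conditional delay are governed by one stopped random walk. Wald's identity and Jensen's inequality then give the main theorem of [1] under its stated hypotheses, with bounds at every threshold. The finer expansions that [1] uses as intermediate steps, its Eqs. (33) and (34), are neither needed nor reproved. In the second layer, a single eigenvalue of the gossip matrix with one sensor removed determines the exact rate of convergence to centralized performance.
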